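# Price of Neutrality: Optimal Unbiased Exploration in Bandits and Its Impossibility in MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An exploration strategy that reads the whole return distribution may favor one of two equally valuable actions. Cho et al. (2023) called this a one-sided tendency on risk and proposed to remove it by randomizing the risk criterion. We determine when it can be removed, and at what cost. Call a learner *neutral* if, in every episode, it selects actions of equal value with exactly equal probability. Neither optimism nor a random distortion of the empirical distribution is neutral. For bandits with arbitrary bounded rewards, we nevertheless construct a neutral learner with the best possible logarithmic regret constant. This constant equals the unconstrained optimum unless two suboptimal arms tie. With two successive decisions, in contrast, every neutral learner has linear regret. If tied optimal actions may differ in probability by $\beta$, the minimax regret for large $T$ is $\sqrt{SAT\min\{A,1/\beta\}}$, up to powers of the horizon and of $\log(SAT/\beta)$. Growth like $\sqrt{\log(1/\beta)}$ is unavoidable.

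## 1 Introduction

Distributional reinforcement learning estimates the law of the return and not only its mean [4]. This information is valuable for exploration, because an action with a concentrated return can be ruled out after few trials. It can also distort the choice of actions.

Suppose that one action pays $1/2$ surely and another pays a fair coin. A risk-neutral agent should choose them equally often, yet a variance bonus, as in DLTV [18], favors the coin. Cho et al. [7] start from this observation. Their algorithms, PQR and p-DLTV, randomize the risk criterion, and they prove that the perturbed Bellman iteration behind PQR converges to the risk-neutral optimal value.

That theorem concerns the limit of an exact operator. It leaves open whether an agent can avoid the bias *while learning*, and whether it must give up the benefit of distributional information to do so. We answer both questions over the class of all learners.

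- **Bandits.** Optimism and randomized distortions are both biased. A different randomization is exactly unbiased in every round and retains the asymptotic benefit of the distribution. We find the optimal regret constant, also under the stronger requirement that a worse arm is never more likely than a better one.
- **Impossibility in MDPs.** Already at horizon two, every exactly unbiased learner has linear regret.
- **The trade-off.** We give matching bounds on the minimax regret as a function of the permitted bias. Making the bias small costs a factor $\sqrt A$, so a tendency toward the uncertain action is necessary for minimax-optimal exploration.

## 2 Backgrounds & Related works

### 2.1 Episodic RL

An MDP has horizon $H$, $S$ states per stage, $A\ge2$ actions and a fixed initial state $s_1$. Its transitions and reward laws are unknown, and rewards lie in $[0,1]$. Before episode $t$, a learner uses its past observations and its own randomness to draw a deterministic policy $\pi_t$. Its regret and *selection probabilities* are
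$$R_T=\mathbb E\sum_{t\le T}\big(V_1^*(s_1)-V_1^{\pi_t}(s_1)\big),\qquad p_t(a\mid h,s)=\mathbb P\big(\pi_t(h,s)=a\big).$$
The probability is over both the data and the learner's randomness.

A bandit is the case $H=S=1$. Arm $a$ has law $\nu_a$, mean $\mu_a$ and gap $\Delta_a=\mu^*-\mu_a$, where $\mu^*=\max_a\mu_a$. A bandit learner is *consistent* if $R_T=o(T^\epsilon)$ for every $\epsilon>0$ on every instance.

### 2.2 Exploration with Distributional Information

For a suboptimal arm, let
$$D_a=\inf\{\mathrm{KL}(\nu_a,\nu'):\nu'\text{ is a law on }[0,1]\text{ with mean}>\mu^*\},$$
with $\inf\emptyset=\infty$. We use two known results. First, every consistent learner satisfies [5, 10]
$$\liminf_{T\to\infty}\frac{\sum_{t\le T}p_t(a)}{\log T}\ge\frac1{D_a}.\tag{1}$$
Second, if $\mu^*<1$, then [13]
$$D_a=\max_{0\le\lambda\le1/(1-\mu^*)}\mathbb E_{X\sim\nu_a}\log\big(1+\lambda(\mu^*-X)\big).\tag{2}$$
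The resulting regret constant $\sum_{a:\Delta_a>0}\Delta_a/D_a$ is attained by algorithms that use the entire empirical distribution [13, 20].

### 2.3 Risk Tendency of Learning Algorithms

Haupt and Narayanan [11] call a bandit algorithm risk-neutral if tied arms have equal selection probabilities in the limit. They show that $\epsilon$-greedy fails this test and that a sufficiently large count-based bonus repairs it; see also [16].

There is a simple way to obtain equality at finite times. Replace each reward $x$ by a coin with mean $x$, as in [1], and run an algorithm that treats labels symmetrically. This *coin conversion* discards everything except the means, and its regret constant can be arbitrarily worse than the optimum (Section 4).

## 3 Neutrality in Reinforcement Learning

### 3.1 Neutral Learners

**Definition 3.1** (Neutrality, Order, Bias). Each condition below is required for every MDP of the given size, every episode, every $(h,s)$ and all actions $a,b$.

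- A learner is **neutral** if $Q_h^*(s,a)=Q_h^*(s,b)$ implies $p_t(a\mid h,s)=p_t(b\mid h,s)$.
- It is **ordered** if $Q_h^*(s,a)\ge Q_h^*(s,b)$ implies $p_t(a\mid h,s)\ge p_t(b\mid h,s)$.
- It has **bias at most $\beta$** if $|p_t(a\mid h,s)-p_t(b\mid h,s)|\le\beta$ whenever $a$ and $b$ are both optimal.

Ordered learners are neutral, and neutral learners have bias zero. The usual ways of acting on a return distribution cannot be neutral.

**Theorem 3.2** (Pitfall of Risk Criteria). Suppose that the action probabilities of a neutral bandit learner, given the observed history, satisfy one of the following conditions.

1. They take values in a fixed countable set.
2. They are unchanged when every observed reward $x$ is replaced by $\frac12+\lambda(x-\frac12)$, for any $\lambda\in(0,1]$.

Then the learner does not learn: $p_t(a)=1/A$ for all $t$ and $a$ on every finitely supported instance.

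Condition 1 covers every deterministic index rule with uniform tie-breaking, with or without an $\epsilon$-greedy schedule. Condition 2 covers the selection rules of DLTV, p-DLTV and PQR, applied to empirical reward distributions after one pull of each arm. This holds for any schedule and any perturbation law chosen independently of the reward values.

### 3.2 Optimal Regret under Neutrality

For a suboptimal arm $a$, put
$$c_a^{=}=\max_{b:\,\mu_b=\mu_a}\frac1{D_b},\qquad c_a^{\le}=\max_{b:\,\mu_b\le\mu_a}\frac1{D_b}.$$

**Theorem 3.3** (Exact Price in Bandits). On every instance, every consistent neutral learner satisfies
$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge\sum_{a:\Delta_a>0}\Delta_a\,c_a^{=}.$$
There is a neutral learner, which does not know $T$, for which $R_T/\log T$ converges to this constant on every instance. Both statements hold for ordered learners with $c_a^{\le}$ in place of $c_a^{=}$.

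Neutrality is therefore asymptotically free whenever the suboptimal means are distinct, however many optimal arms there are. With two arms, being ordered is free as well. The situation changes as soon as one decision follows another.

**Theorem 3.4** (Impossibility in MDPs). Let $S,H\ge2$. Put $S'=1$ if $H=2$ and $S'=S-1$ otherwise. For each $\Delta\in(0,1/12]$ there is an MDP on which every learner with bias at most $\beta\le1$ has, in episode $t$, expected regret at least
$$\frac\Delta2\Big(1-\sqrt\beta\;e^{36t\Delta^2/S'}\Big).$$
In particular, on one fixed MDP every neutral learner has $R_T\ge T/24$ for all $T$.

Let $R^*(T,\beta)$ be the least worst-case regret among learners with bias at most $\beta$ in episodes $1,\dots,T$.

**Theorem 3.5** (Bias–Regret Trade-off). Let $S,H\ge2$ and $\beta\in(0,1]$. Put $\rho=\min\{1,\beta+1/A\}$, $\delta=\min\{\beta/2,1/T\}$ and $\iota=\log(4S^2AHT/\delta)$.

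(a) $R^*(T,\beta)\le46H^3\sqrt{SAT\iota/\rho}+81S^2AH^4\iota^2/\rho$.

(b) If $H\ge2+\lceil\log_A(S-1)\rceil$, then $R^*(T,\beta)\ge\frac1{32}\min\{T,\sqrt{SAT/\rho}\}$.

(c) If $\beta\le1/16$, then $R^*(T,\beta)\ge\frac1{48}\min\{T,\sqrt{S'T\log(1/\beta)}\}$.

At $A/2$ times the bound in (a), a learner can also guarantee $p_t(a\mid h,s)\ge p_t(b\mid h,s)-\beta$ whenever $Q_h^*(s,a)\ge Q_h^*(s,b)$.

Since $1/\rho$ is of order $\min\{A,1/\beta\}$, parts (a) and (b) give the rate in the abstract. The unconstrained rate is $\sqrt{SAT}$, up to powers of $H$ and logarithms [2, 9].

Parts (a) and (c) match without any logarithmic gap. For fixed $A$ and $H\ge3$, if $\beta\le\min\{1/16,1/T\}$ and $T\ge S^3\log^3(1/\beta)$, then
$$R^*(T,\beta)=\Theta\big(\sqrt{ST\log(1/\beta)}\big).$$
All proofs are in Appendix A.

### 3.3 Algorithms

**Committing without bias.** A bandit learner must eventually concentrate on a set $J$ of arms. If an arm in $J$ ties with an arm outside it, this creates a bias. We cancel the bias with a signed perturbation of the uniform policy whose mean is exactly zero at any such tie.

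To compare arms $a$ and $b$, take $n$ pairs of rewards $(X,Y)\sim\nu_a\otimes\nu_b$, and for each pair toss a coin with mean $(1+X-Y)/2$. If there are $N$ heads, let
$$P=\mathbb P(N'>N\mid N)+V\,\mathbb P(N'=N\mid N),$$
where $N'\sim\mathrm{Bin}(n,\frac12)$ and $V\sim\mathrm{Unif}[0,1]$ are independent of each other and of $N$. At level $x$, the *ordered version* of the test rejects if $P\le x$. The *neutral version* rejects if $\min\{P,1-P\}\le x/2$. Put $\alpha=1/(4A^2)$.

> **Algorithm 1: Commit$(J,L)$.** Stop after exactly $L$ rounds.
>
> Keep two flags $\phi_{ab},\phi'_{ab}$, initially $0$, for each ordered pair of distinct arms. In phase $k=1,2,\dots$:
>
> 1. Let $z$ count the pairs $(a,b)\in J\times J^c$ with $\phi_{ab}=0$. If $z=0$, cycle through $J$ from a uniformly random start for all remaining rounds.
> 2. Otherwise put $w=1-\prod_{1\le j<k}(1-\alpha2^{-j})$ and
> $$q(a)=\frac1A+\Big(\frac{-w}{1-w}\Big)^{z}\Big(\frac{\mathbf 1_J(a)}{|J|}-\frac1A\Big)+\alpha\sum_{x\ne a}(\phi'_{ax}-\phi'_{xa}).$$
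> 3. Split $[0,1)$ into intervals of lengths $q(a)$ and draw a uniform $U$. For $j=1,\dots,8A^2k^2$, play the arm whose interval contains $U+j/(8A^2k^2)$ modulo $1$.
> 4. For each flag, test its pair at level $\alpha2^{-k}$ on $k^2$ unused pairs of rewards from this phase. Set the flag to $1$ if the test rejects.

We build two routines from Commit.

- **Sweep$(n)$** is Commit$(\{1,\dots,A\},An)$. It yields $n$ rewards from every arm.
- **Collect$(J,n)$** runs Commit$(J,|J|n+\lceil\sqrt n\rceil)$, followed by Sweep$(n)$ if some arm of $J$ was pulled fewer than $n$ times. It returns the first $n$ rewards of each arm of $J$.

> **Algorithm 2: Bandit learner.** In epoch $i=1,2,\dots$, put $\eta=i^{-1/5}$.
>
> 1. Run Sweep$(i)$ to obtain empirical laws $\hat\nu_a$ and means $\hat\mu_a$. Put $m=\max_a\hat\mu_a-\eta$ and $J=\{a:\hat\mu_a\ge m\}$.
> 2. For $b\notin J$, let $f_b$ maximize $\mathbb E_{\hat\nu_b}f$ among the functions $f(x)=\log(1+\lambda(m-x))$ with $0\le\lambda\le1/(1-m+\eta)$. Put $\kappa_b=\max\{\eta,\mathbb E_{\hat\nu_b}f_b-\eta\}$ and $n_b=\lceil i^2/\kappa_b\rceil$.
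> 3. Let $U_b=\{a:|\hat\mu_a-\hat\mu_b|\le\eta\}$ in the neutral version and $U_b=\{a:\hat\mu_a\ge\hat\mu_b-\eta\}$ in the ordered version. Put $N_a=\max\{n_b:b\notin J,\ a\in U_b\}$, with $\max\emptyset=0$.
> 4. Let $v_1<v_2<\cdots$ be the positive values of the $N_a$, and let $v_0=0$. For each $j$, run Collect$(\{a:N_a\ge v_j\},v_j-v_{j-1})$. This returns at least $n_b$ rewards $X_{b,l}$ for each $b\notin J$.
> 5. Run Collect$(J,i^3)$ to obtain means $\tilde\mu_a$. *Vote* for $J$ if $\tilde\mu_a\in[m+\eta/2,m+3\eta/2]$ for all $a\in J$ and $\sum_{l\le n_b}f_b(X_{b,l})\ge i^2$ for all $b\notin J$. Otherwise abstain.
> 6. If all epochs $j\in[\sqrt i,i]$ voted for the same set, call it $J_i$. Otherwise run Sweep$(i^4)$, and let $J_i$ contain the arms whose mean in that sweep is within $\eta$ of the largest.
> 7. Run Commit$(J_i,L_i)$ with $L_i=\big\lceil\exp\sum_{\sqrt i\le j\le i}(j^2-1)\big\rceil$.

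The distribution enters through $f_b$, a betting statistic based on (2); see [13, 22].

**MDPs.** We keep every action that may be optimal and choose among these with one random seed shared by all states. Shared seeds also appear in [7, 23]. For $x=(h,s,a)$, let $n$ be its visit count, and let $\hat r,\hat P$ be the empirical reward and transition. Put $\epsilon_1=H\sqrt{\iota/n}$ and $\epsilon_2=2SH^2\iota/n$.

> **Algorithm 3: MDP learner.** Before each episode:
>
> 1. Starting from zero at stage $H+1$, compute
> $$\overline Q(x)=\min\{H,\hat r+\hat P\overline V_{h+1}+\epsilon_1\},\qquad\underline Q(x)=\max\{0,\hat r+\hat P\underline V_{h+1}-\epsilon_1\},$$
> $$W(x)=\min\{H,\,2\epsilon_1+\epsilon_2+\hat PW_{h+1}\}.$$
> If $n=0$, use $\overline Q=W=H$ and $\underline Q=0$. Here $\overline V,\underline V$ are the maxima of $\overline Q,\underline Q$ over actions. The *candidates* at $(h,s)$ are the actions with $\overline Q(h,s,a)\ge\underline V_h(s)$, and $W_h(s)$ is the largest $W$ among them.
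> 2. At each state, list the candidates with a maximizer of $W$ first.
> 3. Set $U=0$ with probability $\beta/2$, and otherwise draw $U$ uniformly from $[0,1)$. At a state with $j$ candidates, choose the one in position $1+\lfloor jU\rfloor$.

## 4 Examples

**The benefit of the distribution.** Let two arms pay $\frac12$ and $\frac12-\Delta$ surely, and let an optional third arm be Bernoulli$(\frac12-2\Delta)$. By (2), $D_2=\log(1+2\Delta)$ and $D_3\sim8\Delta^2$. As $\Delta\to0$, the best constants in front of $\log T$ are asymptotically as follows.

| | Unconstrained | Neutral | Ordered | Coin conversion |
|---|---|---|---|---|
| Two arms | $1/2$ | $1/2$ | $1/2$ | $1/(2\Delta)$ |
| Three arms | $1/(4\Delta)$ | $1/(4\Delta)$ | $3/(8\Delta)$ | $3/(4\Delta)$ |

**A safe action and a choice of coins.** One action pays $\frac12$. Another leads to a choice between coins with means $\frac12$ and $\frac12+\theta$. The two actions tie for every $\theta\le0$. The difference of their selection probabilities is a polynomial in $\theta$. For a neutral learner it therefore vanishes for $\theta>0$ as well, where the second action is strictly better. The obstruction is the maximum in the Bellman optimality equation.

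**Many safe actions and a tree of coins.** Let $A-1$ actions pay $\frac12$, and let the remaining action lead to a tree of fair coins. All actions tie. The proof of Theorem 3.5(b) shows that a learner with worst-case regret at most $C\sqrt{SAT}<T/32$ must enter the tree with average probability at least $(32C)^{-2}$. Its neutral share would be $1/A$.

## 5 Related Works

Our definition of neutrality is the finite-time form of that of Haupt and Narayanan [11]. To our knowledge, no earlier learner combines exact neutrality with the optimal nonparametric regret constant.

Our order condition is related to meritocratic fairness [15], which requires the ordering to hold conditionally on the history, with high probability. The last statement of Theorem 3.5 uses the chained intervals of that paper. In MDPs, Jabbari et al. [14] show that the conditional requirement forces exponential learning time, even with an additive tolerance. Algorithm 3 avoids this because its choices are correlated across states. It balances the drawn policy at each state, but need not balance the action conditionally on reaching that state. Our lower bounds use only states reached independently of the policy, so they apply under either reading.

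Other work prescribes exposure in proportion to merit [21], or studies how allocations vary between runs [6]. Those are different constraints from ours.

Several of our tools are borrowed. Theorem 3.2 is in the spirit of Hoeffding [12] and Bahadur and Savage [3]. Two-sided value bounds and width recursions appear in [8, 17], and tree instances in [9].

## 6 Conclusions

In bandits, an agent can use the full reward distribution and remain exactly unbiased, at a price that we have identified. In MDPs, exact neutrality prevents learning, and approximate neutrality costs a factor of about $\sqrt{\min\{A,1/\beta\}}$.

Our bandit guarantee is asymptotic, and Algorithm 2 has large lower-order terms. For MDPs, we have not determined the optimal power of $H$, or the joint dependence on $A$ and $\log(1/\beta)$.

## A Proof

### A.1 Technical Lemma

Call $J$ *separated* if, for all $a\in J$ and $b\notin J$, we have $\mu_a\ne\mu_b$ (neutral version) or $\mu_a>\mu_b$ (ordered version). Constants $C$ below depend only on the instance.

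**Lemma A.1.**

(i) For every instance, every nonempty $J$ and every $L$, the neutral version of Commit$(J,L)$ is neutral in every round, and the ordered version is ordered.

(ii) If $J$ is separated, the number $\tau$ of rounds played before $z=0$ satisfies $\mathbb E\tau^2\le C$. Moreover, Collect$(J,n)$ pulls arm $a$ at most $(n+\sqrt n)\mathbf 1_J(a)+C$ times in expectation.

*Proof.* We first check that Commit is well defined. We have $w\le\alpha\le1/16$ and $w/(1-w)\le1/(4A)$. Hence $q$ sums to one and $q(a)\ge1/(2A)$. Step 3 therefore pulls each arm at least $4Ak^2$ times, while step 4 needs $4(A-1)k^2$ rewards per arm.

(i) Draw in advance the rewards and randomness for every test, including tests that are never run, and define the flags from these draws. Fix a phase $k$. It occupies a deterministic set of rounds. At its start the flags are independent, and
$$\mathbb E\phi_{ab}=\mathbb E\phi'_{ab}=u(\mu_a-\mu_b)$$
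for a common function $u$. The tests have exact levels, so $u(0)=w$. The function $u$ is even in the neutral version and nondecreasing in the ordered version.

With the convention $0^0=1$, put
$$\Gamma=\Big(\frac{-w}{1-w}\Big)^z=\prod_{(a,b)\in J\times J^c}\frac{\phi_{ab}-w}{1-w}.$$
Flags are never reset. Whether or not cycling has begun, the law of each action in phase $k$, given these flags, is thus
$$\frac1A+\Gamma\Big(\frac{\mathbf 1_J(a)}{|J|}-\frac1A\Big)+\alpha\mathbf 1\{z\ge1\}\sum_{x\ne a}(\phi'_{ax}-\phi'_{xa}).$$
Define $g(d)=(u(d)-w)/(1-w)$, $\psi(d)=u(d)-u(-d)$ and $B_a=\sum_x\psi(\mu_a-\mu_x)$. By independence, $\mathbb E\Gamma=\prod_{J\times J^c}g(\mu_a-\mu_b)$, and
$$p_t(a)-p_t(b)=\frac{\mathbf 1_J(a)-\mathbf 1_J(b)}{|J|}\,\mathbb E\Gamma+\alpha\,\mathbb P(z\ge1)\,(B_a-B_b).\tag{3}$$

In the neutral version, $\psi=0$. Let $\mu_a=\mu_b$. Either the two arms lie on the same side of $J$, or $\mathbb E\Gamma$ contains the factor $g(0)=0$. In both cases (3) vanishes.

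In the ordered version, let $d=\mu_a-\mu_b\ge0$. Since $\psi$ is odd and nondecreasing, every term $\psi(\mu_a-\mu_x)-\psi(\mu_b-\mu_x)$ is nonnegative. The terms $x=a$ and $x=b$ give $B_a-B_b\ge2\psi(d)\ge0$. This settles the case in which $a$ and $b$ lie on the same side of $J$.

Otherwise the first term of (3) equals $|g(\pm d)|\,\Pi/|J|$, where $\Pi$ is the product of the factors of all the other pairs. If $\Pi\ge0$, we are done. If $\Pi<0$, one of those factors is negative, so its flag has mean less than $w$. All factors lie in $[-w/(1-w),1]$. Hence $\mathbb P(z\ge1)\ge1-w$ and $|\Pi|\le w/(1-w)$. Also $|g(\pm d)|\le\psi(d)/(1-w)$. Thus (3) is at least
$$\psi(d)\Big(2\alpha(1-w)-\frac w{(1-w)^2}\Big)\ge0,$$
because $w\le\alpha$ and $2(1-w)^3\ge1$.

(ii) Consider a pair in $J\times J^c$ with mean difference $d>0$. By Hoeffding's inequality, its test in phase $k$ sees at least $k^2(\frac12+\frac d4)$ heads with probability at least $1-e^{-k^2d^2/8}$. On that event $P\le e^{-k^2d^2/8}$, which is below $\alpha2^{-k-1}$ for large $k$. The case $d<0$ in the neutral version is symmetric.

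So $z\ge1$ after phase $k$ has probability at most $Ce^{-k^2/C}$. The first $k$ phases last at most $8A^2k^3$ rounds, which gives $\mathbb E\tau^2\le C$.

In Collect$(J,n)$, the sweep is needed only if $\tau>\sqrt n$. The expected number of pulls of $a$ is therefore at most
$$\mathbb E\tau+(n+\sqrt n+2)\mathbf 1_J(a)+n\,\mathbb P(\tau>\sqrt n),$$
and the last term is at most $\mathbb E\tau^2$. ∎

### A.2 Proof of Theorem 3.2

*Condition 1.* Fix $t$, arms $a\ne b$, and a finite set $Z\subset[0,1]$ containing $0$ and $1$. For $y\in[0,1]\setminus Z$, consider instances supported on $Z\cup\{y\}$. Parametrize them by the vector $v$ of the masses that the arms put on the nonzero atoms. The domain of $v$ does not depend on $y$.

Summing over histories shows that $p_t(a)-p_t(b)$ is a polynomial $F_y(v)$. It is determined by finitely many numbers from a fixed countable set. There are uncountably many $y$, so one polynomial $F$ equals $F_y$ for infinitely many of them.

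For each such $y$, neutrality makes $F$ vanish on the part of the domain where the linear form $\ell_y(v)=\mu_a-\mu_b$ vanishes. This hyperplane passes through the interior point at which all masses are equal. Hence $\ell_y$ divides $F$.

The forms $\ell_y$ are pairwise nonproportional, since arm $a$'s masses at $1$ and at $y$ have coefficients $1$ and $y$. Therefore $F=0$. Setting the masses at $y$ to zero proves the claim for all instances supported on $Z$.

*Condition 2.* Apply $x\mapsto\frac12+\lambda(x-\frac12)$ to all the reward laws. This does not change $p_t$, and all means are now within $\lambda/2$ of $\frac12$. Mix each law with a point mass at $0$ or $1$, with weight at most $\lambda$, to make its mean exactly $\frac12$.

On the resulting instance, neutrality gives $p_t(a)=1/A$. The runs before and after mixing can be coupled to agree up to round $t$ with probability at least $1-t\lambda$. So $|p_t(a)-1/A|\le t\lambda$ on the original instance. Let $\lambda\to0$. ∎

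### A.3 Proof of Theorem 3.3

**Lower bound.** If $\mu_b=\mu_a$ and the learner is neutral, or $\mu_b\le\mu_a$ and it is ordered, then $\sum_{t\le T}p_t(a)\ge\sum_{t\le T}p_t(b)$. Apply (1) to $b$, maximize over $b$, and sum over $a$ with weights $\Delta_a$.

**Algorithm 2 is neutral, respectively ordered.** The algorithm is a sequence of calls to Commit. The set and length of each call are fixed when it begins. In particular, whether a given call contains round $t$ is known when it begins. Condition on the history at that moment, apply Lemma A.1(i), and sum over calls.

**Regret.** Fix an instance with a suboptimal arm, and let $J^*$ be the set of optimal arms. Write $c_a$ for $c_a^=$ or $c_a^\le$, according to the version. Call a sequence *negligible* if it is $O(i^{-p})$ for every $p$. Each epoch has bounded length, so it suffices to consider large $i$.

Steps 1–5 use no earlier data, so the votes of different epochs are independent. Given step 1, the rewards returned in steps 4 and 5 are independent draws from their arms, because Collect always returns a number of rewards fixed in advance.

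*Step 1: a vote for a set other than $J^*$ has probability at most $2e^{-i^2}$.*

By Hoeffding's inequality, $|\tilde\mu_a-\mu_a|\le\eta/4$ for all $a\in J$, except with probability
$$2Ae^{-i^3\eta^2/8}\le e^{-i^2}.\tag{4}$$
Suppose that these estimates hold and a vote is cast. Then all means in $J$ lie in $[m+\eta/4,m+7\eta/4]$. So $m<\mu^*$, and for large $i$ all arms of $J$ have the same mean. If $J\ne J^*$, some optimal arm lies outside $J$.

Now condition on any outcome of the first sweep with $m<\mu^*$ and an optimal arm $b\notin J$. Then $\mathbb E_{\nu_b}e^{f_b}=1+\lambda(m-\mu^*)\le1$. By Markov's inequality, arm $b$ passes its check with probability at most $e^{-i^2}$.

*Step 2: the vote is $J^*$ except with negligible probability.*

Let $G$ be the event that every empirical distribution function from the first sweep is uniformly within $\eta^2$ of the true one. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb P(G^c)\le2Ae^{-2i^{1/5}}$.

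On $G$, we have $|\hat\mu_a-\mu_a|\le\eta^2$. For large $i$ it follows that $J=J^*$ and $|m+\eta-\mu^*|\le\eta^2$. It also follows that $U_b=\{a:\mu_a=\mu_b\}$ or $U_b=\{a:\mu_a\ge\mu_b\}$, according to the version.

Every admissible $f$ is monotone and bounded in absolute value by $\ell=\log(3/\eta)$. Integration by parts gives, on $G$,
$$|\mathbb E_{\hat\nu_b}f-\mathbb E_{\nu_b}f|\le2\ell\eta^2\le\eta/2.\tag{5}$$

Fix a suboptimal $b$ and any $0<D'<D_b$. There is $\lambda\ge0$ with $\lambda(1-\mu^*)<1$ and $\mathbb E_{\nu_b}\log(1+\lambda(\mu^*-X))>D'$. For $\mu^*<1$ this follows from (2) and concavity in $\lambda$. For $\mu^*=1$ it follows by letting $\lambda\to\infty$.

On $G$, this $\lambda$ is admissible for large $i$, and $m\to\mu^*$. Hence (5) gives
$$\kappa_b\ge D'\qquad\text{and}\qquad\mathbb E_{\nu_b}f_b\ge\kappa_b+\eta/2.\tag{6}$$
We have $n_b\kappa_b\ge i^2$ and $n_b\ge i^2/\ell$. By Hoeffding's inequality, arm $b$ fails its check with probability at most $\exp(-i^2\eta^2/(8\ell^3))$, which is negligible. The checks on $J$ fail with negligible probability by (4), since $\eta^2\le\eta/4$.

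*Step 3: epoch $i$ pulls a suboptimal arm $a$ at most $(c_a+o(1))i^2$ times in expectation.*

Casting the vote always takes $O(Ai^3)$ rounds, so the contribution of $G^c$ to this part is negligible. On $G$, (6) gives $N_a\le(c_a+o(1))i^2$. Each set $\{a:N_a\ge v_j\}$ is a union of sets $U_b$, so it is separated, and $J^*$ is separated too. By Lemma A.1(ii), the vote costs at most
$$i+N_a+A\sqrt{N_a}+C\le(c_a+o(1))i^2$$
expected pulls of $a$.

By Step 2, Sweep$(i^4)$ is run with negligible probability. When it is run, it gives $J_i\ne J^*$ with probability at most $2Ae^{-i^4\eta^2/2}\le1/L_i$. By Step 1, a unanimous wrong vote has probability at most
$$\prod_{\sqrt i\le j\le i}2e^{-j^2}\le2/L_i.$$
So $\mathbb P(J_i\ne J^*)\le3/L_i$. By Lemma A.1(ii), Commit$(J_i,L_i)$ pulls $a$ at most $3+C$ times in expectation.

*Step 4: summation.*

Epoch $i$ begins by round $T$ only if $L_{i-1}\le T$, and $\log L_i=(1+o(1))i^3/3$. Thus at most $I=(1+o(1))(3\log T)^{1/3}$ epochs have begun. It follows that
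$$\sum_{t\le T}p_t(a)\le(c_a+o(1))\frac{I^3}3=(c_a+o(1))\log T.$$
The learner is therefore consistent, and the lower bound shows that $R_T/\log T$ converges to the stated constant. ∎

### A.4 Proof of Theorem 3.4

The MDP has $S'$ *forks*. At fork $j$, action $1$ pays $0$ and leads to a state $y_j$. Every other action pays $\frac12$ and leads to a common state with no further reward. At $y_j$, action $1$ pays Bernoulli$(\frac12+\theta_j)$, and the other actions pay Bernoulli$(\frac12)$. All remaining rewards are zero.

If $H=2$, the initial state is the fork. Otherwise the first step leads to a uniformly random fork, whatever the action. The MDP of the theorem has $\theta_j=\Delta$ for every $j$.

Fix $t$ and $j$, and vary only $\theta_j=\theta\in[-\frac12,\frac12]$. Put
$$f(\theta)=p_t(1\mid\text{fork }j)-p_t(2\mid\text{fork }j).$$
For $\theta\le0$ both actions are optimal, so $|f|\le\beta$ on $[-\frac12,0]$.

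Draw the forks of all episodes in advance. Let $N\sim\mathrm{Bin}(t-1,1/S')$ count the visits to fork $j$ before episode $t$. The learner has seen at most the first $N$ tosses of the coin that depends on $\theta$. Hence
$$f(\theta)=\mathbb E\sum_{x\in\{\pm1\}^N}g_N(x)\prod_{l\le N}\big(\tfrac12+\theta x_l\big),$$
where $|g_N|\le1$ and $g_N$ does not depend on $\theta$. So $f$ is a polynomial. For complex $\theta$,
$$|\tfrac12+\theta|+|\tfrac12-\theta|\le\sqrt{1+4|\theta|^2}\le1+2|\theta|^2,$$
and therefore $|f(\theta)|\le\mathbb E(1+2|\theta|^2)^N\le e^{2t|\theta|^2/S'}$.

Consider $F(\zeta)=f(6\Delta\zeta^2)$ on the half-disc $\{|\zeta|\le1,\ \mathrm{Re}\,\zeta\ge0\}$. On the diameter, $|F|\le\beta$, because $6\Delta\le\frac12$. On the arc, $|F|\le M:=e^{72t\Delta^2/S'}$.

The function $\omega(\zeta)=\frac4\pi\mathrm{Re}\arctan\zeta$ is bounded and harmonic inside the half-disc. Apart from the two corners, it equals $0$ on the diameter and $1$ on the arc. The two-constants theorem [19], which is the maximum principle for the subharmonic function $\log|F|$, gives
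$$|F(\zeta)|\le\beta^{1-\omega(\zeta)}M^{\omega(\zeta)}.$$
The case $\beta=0$ follows by taking a limit. Since $1/\sqrt6<\tan(\pi/8)$, we have $\omega(1/\sqrt6)<\frac12$. As $\beta\le1\le M$, we obtain $|f(\Delta)|\le\sqrt{\beta M}$.

At every fork, the optimal action is therefore chosen with probability at most $(1+\sqrt{\beta M})/2$. Any other action loses $\Delta$, and the fork visited in episode $t$ is independent of $\pi_t$. This proves the bound. For a neutral learner, take $\beta=0$ and $\Delta=1/12$. ∎

### A.5 Proof of Theorem 3.5

**Part (c).** Apply Theorem 3.4 with $\Delta=\frac1{12}\min\{1,\sqrt{S'\log(1/\beta)/T}\}$. For $t\le T$ we have $\sqrt\beta\,e^{36t\Delta^2/S'}\le\beta^{1/4}\le\frac12$. Hence $R_T\ge\Delta T/4$.

**Part (b).** Define $M_0$ as follows. At $s_1$, actions $2,\dots,A$ pay $\frac12$ and lead to a state with no further reward. Action $1$ enters a deterministic tree whose last level has $S-1$ states. The assumption on $H$ allows this. The $N=(S-1)A$ state-action pairs of that level, called leaves, pay Bernoulli$(\frac12)$. All other rewards are zero.

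Let $\bar p$ be the average over $t\le T$ of $p_t(1\mid1,s_1)$ in $M_0$. All actions at $s_1$ are optimal, so $\bar p\le\rho$. This inequality is the only use of the bias constraint, which justifies the last example of Section 4.

Some leaf has a visit count $n$ with $\mathbb E_0n\le\rho T/N\le T/2$. Let $M_1$ raise the mean of that leaf by $\Delta=\min\{\frac14,\sqrt{N/(32\rho T)}\}$. By the chain rule, the divergence between the laws of the two runs is
$$\mathrm{KL}(\mathbb P_0,\mathbb P_1)=-\tfrac12\log(1-4\Delta^2)\,\mathbb E_0n\le4\Delta^2\rho T/N\le\tfrac18.$$
Pinsker's inequality gives $\mathbb E_1n\le3T/4$. Every episode of $M_1$ that misses this leaf loses $\Delta$, so $R_T\ge\Delta T/4$. Since $N\ge SA/2$, part (b) follows.

**Part (a).** We analyze Algorithm 3. By induction $\underline Q\le\overline Q$ always holds, so a maximizer of $\overline Q$ is always a candidate.

*Confidence.* Let $E_t$ be the event that, before episode $t$, for all visited $x$ and all $s'$,
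$$|\hat r+\hat PV^*_{h+1}-Q^*(x)|\le\epsilon_1,\qquad|\hat P(s')-P(s')|\le\frac{P(s')}{2H}+\frac{2H\iota}n.$$
The right side of the second inequality is at least $\sqrt{2P(s')\iota/n}+2\iota/(3n)$. Hoeffding's and Bernstein's inequalities, with a union bound over $x$, $s'$ and $n\le T$, give $\mathbb P(E_t)\ge1-\delta$.

On $E_t$, backward induction gives $\underline Q\le Q^*\le\overline Q$. Moreover,
$$|\hat PW_{h+1}-PW_{h+1}|\le\frac{PW_{h+1}}{2H}+\epsilon_2.\tag{7}$$

*Bias.* On $E_t$ every optimal action is a candidate. When $U$ is drawn uniformly, all candidates at a state are equally likely. The bias is therefore at most $\delta+\beta/2\le\beta$.

*Regret of one episode.* Work on $E_t$. Since a maximizer of $\overline Q$ is a candidate, backward induction gives $\overline Q-\underline Q\le W$ and $\overline V_h-\underline V_h\le W_h$. Any candidate $a$ has $\overline Q(h,s,a)\ge\underline V_h(s)$, so
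$$V_h^*(s)-Q_h^*(s,a)\le\overline V_h(s)-\underline Q(h,s,a)\le2W_h(s).\tag{8}$$
Put $B(x)=\min\{H,2\epsilon_1+2\epsilon_2\}$, with $B(x)=H$ for unvisited $x$. By (7) and $0\le W\le H$,
$$\Big(1-\frac1{2H}\Big)PW_{h+1}\le W(x)\le B(x)+\Big(1+\frac1{2H}\Big)PW_{h+1}.\tag{9}$$

For any policy $\pi$ that uses only candidates, the left inequality of (9) gives $\mathbb E^\pi W_h(s_h)\le2W_1(s_1)$ for every $h$. Summing (8) along the trajectory shows that $\pi$ loses at most $4HW_1(s_1)$.

Let $\pi^+$ choose the first candidate everywhere. The right inequality of (9) gives $W_1(s_1)\le2\,\mathbb E^{\pi^+}\sum_hB(x_h)$.

*Summation.* Let $I_t$ indicate that $U<1/A$ in episode $t$. It is independent of the past, has mean $\rho'=\beta/2+(1-\beta/2)/A\ge\rho/2$, and forces $\pi_t=\pi^+$ when it equals $1$. Therefore
$$R_T\le HT\delta+\frac{8H}{\rho'}\,\mathbb E\sum_{t\le T}I_t\sum_hB_t(x_h^t).$$
Let $T'=\sum_tI_t$. Among the episodes with $I_t=1$, the $j$-th visit to $x$ has $n\ge j-1$. Sum over these visits and apply the Cauchy–Schwarz inequality over the $SAH$ triples. This gives
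$$\sum_{t\le T}I_t\sum_hB_t(x_h^t)\le SAH^2+4H^2\sqrt{SAT'\iota}+4S^2AH^3\iota(1+\log T).$$
Finally, $\mathbb E\sqrt{T'}\le\sqrt{\rho'T}$, $1+\log T\le\iota$ and $T\delta\le1$. Hence
$$R_T\le H+32H^3\sqrt{SAT\iota/\rho'}+40S^2AH^4\iota^2/\rho',$$
which implies (a).

**The last statement.** At each state, join two actions if their intervals $[\underline Q,\overline Q]$ intersect. Take as candidates the connected component of a maximizer of $\overline Q$.

On $E_t$, every action outside this component has a strictly smaller value than every candidate. The uniform choice among candidates therefore respects the order of $Q^*$, and the claimed inequality holds with error at most $\delta+\beta/2\le\beta$.

The union of the candidates' intervals is an interval of length at most $AW_h(s)$. So (8) holds with $A$ in place of $2$, and the rest of the proof is unchanged. ∎
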